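\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\type}{\mathrm{type}}

\title{Sharp integrality gaps for inverse optimization\\ with multiple weight functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'erczi, Mendoza-Cadena and Varga gave min-max formulas for the least $\ell_1$-norm of a real deviation vector that makes a prescribed $s$-$t$ path, bipartite perfect matching or arborescence optimal for $k$ weight functions at once. We determine the factor up to which these formulas hold for integer deviation vectors. It is exactly $k$ for paths and for bipartite perfect matchings, and it is $1$ for paths in acyclic digraphs. For arborescences it lies between $(k+1)/2$ and $k/2+O(k^{2/3}\log k)$, and a randomized polynomial-time algorithm attains the upper bound. The integer problems for paths and matchings are NP-hard for every $k\ge2$, and under the Unique Games Conjecture their best possible approximation ratio is $k$. We also extend the real min-max formula to arbitrary set families, and compute an optimal real deviation vector in strongly polynomial time whenever the underlying problem is polynomially solvable. For arborescences, this answers a question of the same authors.
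\end{abstract}

\section{Introduction}

An inverse optimization problem asks for the cheapest change of weights after which a prescribed solution is optimal. We study the version in which one change has to serve several weight functions. The input is a family $\cF$ of subsets of a finite set $S$, a member $F\in\cF$, and $w_1,\dots,w_k\in\R^S$. A \emph{deviation vector} $p\in\R^S$ is \emph{feasible} if $F$ minimizes each of $w_1-p,\dots,w_k-p$ over $\cF$. Let $\tau^*$ be the least $\ell_1$-norm of a feasible deviation vector, and let $\tau$ be the least $\ell_1$-norm of an integer one. The \emph{integrality gap} of a class of problems is the supremum of $\tau/\tau^*$ over its instances with $k$ integer weight functions and $\tau^*>0$.

For shortest paths, bipartite perfect matchings and arborescences, the gap is $1$ when $k=1$, so one min-max formula describes both optima. This is no longer so for $k\ge2$. Our aim is to find out how much the formulas still say about $\tau$.

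\paragraph{Previous work.}
For one weight function, integer min-max theorems are due to Hajdu~\cite{hajdu} for paths and bipartite perfect matchings, and to Frank and Hajdu~\cite{fh} for arborescences. Frank and Horv\'ath~\cite{fhor} recently simplified the latter formula, and Frank and Murota~\cite{fm} gave a general framework based on box-TDI polyhedra. Ahuja and Orlin~\cite{ao} showed by the ellipsoid method that the real inverse problem is polynomially solvable if the underlying problem is. Integrality requirements in inverse problems were studied by Ahmadian et al.~\cite{abss} and by Ley and Merkert~\cite{lm}.

The model with $k$ weight functions comes from B\'erczi, Mendoza-Cadena and Varga~\cite{bmv}. Their main results \cite[Theorems 9, 12 and 16]{bmv} are min-max formulas for $\tau^*$ in the three problems above. They computed an optimal real deviation vector for paths and matchings, and asked whether this can be done for arborescences. For each problem they also gave an instance with $k=2$ and $\tau/\tau^*\ge4/3$. Their later papers~\cite{bmv1,bmv2} handle several weight functions under the bottleneck Hamming, $\ell_\infty$ and span objectives. For the $\ell_1$-norm we know of no earlier bounds on the gap other than $4/3$ and the immediate upper bound $k$, and of no hardness result for $\tau$.

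Our results on paths and matchings parallel those on directed multicut with $k$ terminal pairs. There the flow-cut gap is $k$ by Saks, Samorodnitsky and Zosin~\cite{ssz}, and the corresponding hardness was proved by Chekuri and Madan~\cite{cm} and by Lee~\cite{lee}. Our setting needs separate constructions, because every element can be modified at unit cost and, for paths, the weights must be conservative.

\paragraph{Our results.}
The main result is an integer version of the three min-max theorems of~\cite{bmv}. Since the maximum in those theorems is $\tau^*$, the integrality gap is the least $\gamma$ for which $\max\le\tau\le\gamma\cdot\max$ always holds. We obtain the following values.

\begin{center}
\begin{tabular}{lll}
\hline
Underlying problem & Integrality gap & \\
\hline
Shortest path, acyclic digraph & $1$ & Theorem~\ref{thm:dag}\\
Shortest path & $k$ & Theorem~\ref{thm:path}\\
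Bipartite perfect matching & $k$ & Theorem~\ref{thm:matching}\\
Arborescence & between $\frac{k+1}{2}$ and $\frac k2+O(k^{2/3}\log k)$ & Theorems~\ref{thm:arblower} and~\ref{thm:arbupper}\\
\hline
\end{tabular}
\end{center}

All lower bounds use only the weights $0$ and $1$. The upper bound for arborescences takes the most work. It shows that a small random sample of the fractional solution, paid for once, brings the remaining cost of each weight function down to about $\tau^*/2$.

For paths and matchings we further prove that computing $\tau$ is NP-hard for every $k\ge2$. Under the Unique Games Conjecture, so is approximating it within $k-\varepsilon$. A proof of the conjecture has been announced in~\cite{ugt}; we keep it as an explicit hypothesis, and only the inapproximability statements use it.

Finally, Theorem~\ref{thm:general} gives a min-max formula for $\tau^*$ for every family $\cF$, together with a strongly polynomial algorithm. This part is an application of standard tools~\cite{ft,gls}. It settles the arborescence question of~\cite{bmv} and also covers matroid intersection and non-bipartite perfect matchings.

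\medskip
Section~\ref{sec:prelim} collects the results we use. Section~\ref{sec:general} deals with arbitrary families, and Section~\ref{sec:shift} introduces an auxiliary labelling problem. Paths, matchings and arborescences are the subjects of Sections~\ref{sec:path}, \ref{sec:matching} and~\ref{sec:arb}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
We write $[k]=\{1,\dots,k\}$, $x^+=\max\{x,0\}$ and $z(X)=\sum_{e\in X}z(e)$. The characteristic vector of $X$ is $\chi_X$, and $\triangle$ is the symmetric difference. The number of arcs of $F$ entering a vertex set $Z$ is $d_F^-(Z)$. For fixed $\cF$ and $F$, the optima for a single weight function $w$ are denoted by $\tau^*(w)$ and $\tau(w)$.

\paragraph{Shortest paths and bipartite perfect matchings.}
As in~\cite{bmv}, input weights for paths are \emph{conservative}: no directed cycle has negative weight. The modified weights may lose this property, so there are two natural choices for $\cF$. In the \emph{path model} it consists of the simple $s$-$t$ paths. In the \emph{flow model} it consists of the arc sets whose characteristic vector is an $s$-$t$ flow of value $1$. The models coincide on acyclic digraphs but not in general, see Remark~\ref{rem:models}. Our gap and hardness results hold in both.

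\begin{thm}[Hajdu~\cite{hajdu}; see {\cite[Theorems 7 and 11]{bmv}}]\label{thm:hajdu}
For shortest $s$-$t$ paths and for bipartite perfect matchings with one integer weight function $w$, we have $\tau(w)=\tau^*(w)=w(F)-\min_{X\in\cF}w(X)$. An optimal integer deviation vector can be found in polynomial time.
\end{thm}

For paths, the proof certifies optimality by a feasible potential, so it applies to both models.

\paragraph{Arborescences.}
Arborescences are spanning and rooted at a vertex $r$ of a digraph $D=(V,A)$. We assume that $D$ has no loops and no arcs entering $r$. The arc of the input arborescence $F$ with head $v$ is denoted by $f_v$.

\begin{thm}[Frank and Hajdu~\cite{fh}; see also {\cite[Theorem 2.1 and Claim 2.3]{fhor}}]\label{thm:fh}
For every $w\in\Z^A$ there is a set $L\subseteq A$ with $\tau(w)=\tau^*(w)=w(F)-w(L)$ such that $d_L^-(v)=1$ for all $v\ne r$, and $d^-_L(Z)\ge1$ for all $Z\subseteq V-r$ with $d_F^-(Z)=1$. An optimal integer deviation vector can be found in polynomial time.
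\end{thm}

The original statement assumes $w\ge0$. As $|L|=|F|$, adding a constant to all weights gives the form above. The arborescences are the common bases of the graphic matroid and of the partition matroid that groups the arcs by their heads, so the weight splitting theorem applies to them.

\begin{thm}[Frank~\cite{frank}]\label{thm:split}
If $F$ is a minimum $c$-weight common base of matroids $M_1$ and $M_2$, then $c=c_1+c_2$ for some $c_1,c_2$ such that $F$ is a minimum $c_j$-weight base of $M_j$ for $j=1,2$.
\end{thm}

\paragraph{Linear programming and complexity.}
We need three further results.

\begin{thm}[Frank and Tardos~\cite{ft}]\label{thm:ft}
Given $W\in\mathbb{Q}^n$ and a positive integer $N$, one can find $\overline W\in\Z^n$ of encoding length polynomial in $n$ and $\log N$ such that $uW$ and $u\overline W$ have the same sign for all $u\in\Z^n$ with $\|u\|_1<N$. The algorithm is strongly polynomial if $\log N$ is polynomial in $n$.
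\end{thm}

\begin{thm}[Gr\"otschel, Lov\'asz and Schrijver {\cite[Lemma 6.5.15]{gls}}]\label{thm:gls}
Consider a rational linear program with a finite optimum, given by a separation oracle and a bound on the encoding length of each inequality. In oracle-polynomial time one can find an optimal dual solution supported on linearly independent inequalities returned by the oracle.
\end{thm}

\begin{thm}[Khot, Kindler, Mossel and O'Donnell~\cite{kkmo}]\label{thm:kkmo}
Assume the Unique Games Conjecture. For every $\delta>0$ there is a $q\ge2$ for which the following is NP-hard: given a list of equations $x_u-x_v\equiv c\pmod q$ with $u\ne v$, distinguish the case that some assignment satisfies at least a $1-\delta$ fraction of them from the case that none satisfies more than a $\delta$ fraction.
\end{thm}

\section{Optimal deviation vectors}\label{sec:general}

It is convenient to get rid of signs. We call $z\in\R_+^S$ a \emph{correction} if
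\begin{equation}\label{eq:corr}
z(F\triangle X)\ge w_i(F)-w_i(X)\qquad\text{for all }X\in\cF,\ i\in[k].
\end{equation}
Part (b) below is one direction of \cite[Theorem 5]{bmv}.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] The minimum of $z(S)$ is $\tau^*$ over all corrections and $\tau$ over the integer ones.
\item[(b)] Suppose that for each $e\in S-F$ there is an $f\in F$ such that no member of $\cF$ contains both. Then both minima are attained by corrections supported on $F$.
\item[(c)] For paths, bipartite perfect matchings and arborescences with integer weights, an integer correction with $z(S)\le k\tau^*$ can be found in polynomial time.
\end{enumerate}
\end{lem}
\begin{proof}
If $p$ is feasible, then $w_i(F)-w_i(X)\le p(F)-p(X)\le|p|(F\triangle X)$, so $|p|$ is a correction. Conversely, for $z\ge0$ let $p_z$ equal $z$ on $F$ and $-z$ on $S-F$. Then \eqref{eq:corr} says exactly that $p_z$ is feasible. This proves (a). In (b), $e\in F\triangle X$ implies $f\in F\triangle X$, so the value of $z$ on $e$ can be moved to $f$. For (c), add up optimal integer corrections for the individual weight functions. By Theorems~\ref{thm:hajdu} and~\ref{thm:fh}, each has total value $\tau^*(w_i)\le\tau^*$.
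\end{proof}

The condition in (b) holds for perfect matchings, where $f$ is an edge of $F$ adjacent to $e$. It also holds for arborescences, and for a Hamiltonian input path in the path model: take the arc of $F$ with the same head as $e$. (An arc entering $s$ lies on no $s$-$t$ path.)

Let $K_F=\chi_F+\mathrm{cone}\{\chi_X-\chi_F:X\in\cF\}$. This is the polyhedron defined by those constraints of the convex hull of $\cF$ that are tight at $\chi_F$.

\begin{thm}\label{thm:general}
For every family $\cF$,
\[
\tau^*=\max\Big\{\sum_{i\in[k]}\big(w_i(F)-w_ix_i\big)\ \Big|\ x_i\in K_F,\ \ \sum_ix_i\ge k-1\text{ on }F,\ \ \sum_ix_i\le1\text{ on }S-F\Big\}.
\]
If a minimum weight member of $\cF$ can be found in polynomial time for every rational weight function, then an optimal real deviation vector for rational $w_1,\dots,w_k$ can be found in strongly polynomial time.
\end{thm}
\begin{proof}
The dual of minimizing $z(S)$ over the corrections is to maximize $\sum_{i,X}y_{i,X}(w_i(F)-w_i(X))$ over $y\ge0$, subject to $\sum_{i,X:\,e\in F\triangle X}y_{i,X}\le1$ for all $e\in S$. The substitution $x_i=\chi_F+\sum_Xy_{i,X}(\chi_X-\chi_F)$ gives the formula.

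For the algorithm, identify $S$ with $[m]$ and let $W\in\mathbb{Q}^{km}$ list all the weights. Write \eqref{eq:corr} together with $z\ge0$ as $\bA z\ge\bB W$. Here $\bA$ is a $0/1$ matrix, and the rows of $\bB$ are integer vectors of $\ell_1$-norm at most $m$. Put $N=(m+2)!$, compute $\overline W$ by Theorem~\ref{thm:ft}, and define $c_j=1+N^{-j}$ for $j\in[m]$. Every nonzero $u\in\Z^m$ with $\|u\|_1<N$ satisfies $0<|cu-\mathbf 1u|<1$, and therefore
\begin{equation}\label{eq:perturb}
cu\ne0,\qquad\text{and}\qquad cu\ge0\ \text{ implies }\ \mathbf 1u\ge0.
\end{equation}

The program $\min\{cz:\bA z\ge\bB\overline W\}$ has a finite optimum. A point $z\ge0$ can be separated by minimizing each $\overline w_i-p_z$ over $\cF$. Hence Theorem~\ref{thm:gls} gives, in time polynomial in $k$ and $m$, a set $J$ of linearly independent rows and an optimal dual solution $y\ge0$ with $y\bA_J=c$. If $|J|<m$, Cramer's rule gives a nonzero integer $u$ with $\|u\|_1\le m!$ and $\bA_Ju=0$. Then $cu=0$, contrary to \eqref{eq:perturb}. So $\bA_J$ is invertible, and $\bA_J^{-1}\bB_J\overline W$ is the primal optimum by complementary slackness.

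We return $p_z$ for $z=\bA_J^{-1}\bB_JW$. For each row $h$, the vector $|\det\bA_J|(\bA_h\bA_J^{-1}\bB_J-\bB_h)$ is integer and has $\ell_1$-norm at most $(m^2+m)m!<N$. Its product with $\overline W$ is nonnegative, hence so is its product with $W$. Thus $z$ is a correction. Applying \eqref{eq:perturb} to the columns of $|\det\bA_J|\bA_J^{-1}$ shows that $\mathbf 1\bA_J^{-1}\ge0$. This is a dual solution for the objective $z(S)$ supported on rows that are tight at $z$, so $z$ is optimal.
\end{proof}

\section{Shift systems}\label{sec:shift}

Our lower bounds for paths and matchings have a common source. A \emph{shift system} consists of a modulus $q\ge2$, a nonempty finite set $R$ of \emph{rows}, and, for each $i\in[k]$, a partition $\cP_i$ of $R$ and a map $\varphi_i:R\to\Z_q$. Residues are represented by $1,\dots,q$. A \emph{labelling} $\theta$ chooses $\theta_i(Q)\in\Z_q$ for each $i\in[k]$ and $Q\in\cP_i$. We write $\theta_i(\rho)=\theta_i(Q)$ for $\rho\in Q$, and set
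\[
\cost(\theta)=\sum_{\rho\in R}\big|\{\theta_i(\rho)+\varphi_i(\rho):i\in[k]\}\big|.
\]
The minimum cost, denoted by $\opt$, lies between $|R|$ and $k|R|$. Part (c) of the next lemma uses the familiar passage from a unique game to tuples of constraints at a common variable, cf.\ Khot and Regev~\cite{kr}.

\begin{lem}\label{lem:shift}
Fix $k\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $q\ge2$ there is a shift system with $\opt\ge\big(k-\binom k2/q\big)|R|$.
\item[(b)] Computing $\opt$ is NP-hard for $q=2$.
\item[(c)] Under the Unique Games Conjecture, for some fixed $q$ it is NP-hard to distinguish $\opt\le(1+\varepsilon)|R|$ from $\opt\ge(k-\varepsilon)|R|$.
\end{enumerate}
\end{lem}
\begin{proof}
Say that $i\ne j$ \emph{collide} at $\rho$ if $\theta_i(\rho)+\varphi_i(\rho)=\theta_j(\rho)+\varphi_j(\rho)$. A row costs at least $k$ minus its number of colliding pairs.

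(a) Let $R=\Z_q^k$, $\cP_i=\{R\}$ and $\varphi_i(\rho)=\rho_i$. Under any labelling, each pair collides at exactly $|R|/q$ rows.

(b) Given a graph with edge set $E$, take its incident vertex-edge pairs as rows. Let $\cP_1$ group them by vertex and $\cP_2$ by edge. Let $\varphi_1$ be constant, and let $\varphi_2$ take different values on the two rows of each edge. Once the vertex labels are fixed, the two rows of an edge cost at best $2$ if its ends have different labels, and $3$ otherwise. So $3|E|-\opt$ is the size of a maximum cut. For $k>2$, repeat $(\cP_2,\varphi_2)$, which does not change $\opt$.

(c) Take an instance from Theorem~\ref{thm:kkmo} with $\delta=\varepsilon/(4k^2)$. Let $E_u$ be the list of equations involving $x_u$, each written as $x_u=x_v+c$. Put $d_u=|E_u|$, which we may assume positive, and $d=\max_ud_u$. For each $u$ and each tuple $(x_u=x_{v_i}+c_i)_{i\in[k]}$ in $E_u^k$, create $\lceil(d/d_u)^{k-1}\rceil$ rows. The partition $\cP_i$ groups the rows by $v_i$, and $\varphi_i=c_i$. Thus each $\theta_i$ is an assignment to the variables.

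Consider the experiment that picks $u$ with probability proportional to $d_u$, and then a uniform tuple from $E_u^k$. Each entry of the tuple is a uniformly random equation. The number of rows created for $u$ is between $d^{k-1}d_u$ and $2d^{k-1}d_u$. Hence the fraction of rows whose tuple has a given property is at most twice its probability in the experiment.

If an assignment satisfies a $1-\delta$ fraction of the equations, use it for every $\theta_i$. All but a $2k\delta$ fraction of the rows then cost $1$, so $\opt\le(1+\varepsilon)|R|$.

Suppose instead that no assignment satisfies more than a $\delta$ fraction. Fix a labelling and $i\ne j$, and let $\gamma$ be the probability that $i$ and $j$ collide in the experiment. Assign the variables independently as follows. With probability $1/2$, give $x_u$ the value $\theta_i(u)$. Otherwise give it the value $\theta_j(v)+c$, for a uniformly random equation $x_u=x_v+c$ of $E_u$. An equation $x_u=x_{v_i}+c_i$ holds if $x_{v_i}$ uses the first rule, $x_u$ uses the second, and the equation drawn for $x_u$ produces a collision. So the expected satisfied fraction is at least $\gamma/4$, and $\gamma\le4\delta$. It follows that $\opt\ge(k-8\delta\binom k2)|R|\ge(k-\varepsilon)|R|$.
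\end{proof}

We turn shift systems into weights as follows. Fix $i\in[k]$. A \emph{type} is a pair $\alpha=(Q,a)\in\cP_i\times[q]$, and its successor is $\alpha+1=(Q,a+1)$, taken modulo $q$. For $\rho\in R$ and an integer $j$, let $\type_i(\rho,j)=(Q,a)$, where $\rho\in Q$ and $a\equiv j-\varphi_i(\rho)$. Define
\[
d\big((Q,a),(Q',a')\big)=\begin{cases}0&\text{if $Q=Q'$ and $a\le a'$,}\\1&\text{otherwise.}\end{cases}
\]
This function satisfies the triangle inequality, and $d(\alpha,\alpha+1)=1$ exactly when $a=q$.

Given a labelling $\theta$, call the types $(Q,\theta_i(Q))$ \emph{chosen}. Thus $\type_i(\rho,j)$ is chosen if and only if $j\equiv\theta_i(\rho)+\varphi_i(\rho)$. Let $y(Q,a)$ be $1$ if $a\le\theta_i(Q)$ and $0$ otherwise, and put $d_\theta(\alpha,\alpha')=d(\alpha,\alpha')+y(\alpha)-y(\alpha')$. Directly from the definitions,
\begin{equation}\label{eq:reduced}
0\le d_\theta\le2,\qquad d_\theta(\alpha,\alpha+1)=\begin{cases}1&\text{if $\alpha$ is chosen,}\\0&\text{otherwise.}\end{cases}
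\end{equation}
We will combine this with the following observation.
\begin{quote}
$(*)$ Suppose that $\bar w\ge0$ and that $\bar w(X)-w_i(X)$ is the same for all $X\in\cF$. Then every $z\ge0$ with $z\ge\bar w$ on $F$ satisfies \eqref{eq:corr} for $i$.
\end{quote}
Indeed, $w_i(F)-w_i(X)=\bar w(F)-\bar w(X)\le\bar w(F-X)\le z(F\triangle X)$.

\section{Inverse shortest path problem}\label{sec:path}

In this section the input solution is an $s$-$t$ path $P$. The size of the gap depends on whether directed cycles are present.

\subsection{Acyclic digraphs}

Without cycles, both sides of the min-max formula have integer optima.

\begin{thm}\label{thm:dag}
If $D$ is acyclic and $w_1,\dots,w_k$ are integer, then
\[
\tau=\tau^*=\max\Big\{\sum_{i\in[k]}\big(w_i(P)-w_i(P_i)\big)\ \Big|\ P_1,\dots,P_k\text{ are $s$-$t$ paths with pairwise disjoint }P\triangle P_i\Big\}.
\]
Optimal solutions on both sides can be found in polynomial time.
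\end{thm}
\begin{proof}
Summing \eqref{eq:corr} over the pairs $(i,P_i)$ gives $\tau^*\ge\max$. For the converse, fix a topological order. If an arc $uv\notin P$ lies on an $s$-$t$ path, then every $s$-$t$ path leaves the initial segment ending at $u$ exactly once. So no such path contains both $uv$ and the arc of $P$ leaving this segment. By Lemma~\ref{lem:basic}(b), we may restrict ourselves to corrections supported on $P$.

A \emph{detour} is a $u$-$v$ path $Y$ that uses no arc of $P$ and meets $P$ exactly in its two ends. By acyclicity, the $s$-$t$ paths are precisely the results of replacing arc-disjoint subpaths $P[u,v]$ by detours. Hence $z\in\R_+^P$ is a correction if and only if
\[
z(P[u,v])\ge w_i(P[u,v])-w_i(Y)\qquad\text{for every $i$ and every $u$-$v$ detour $Y$.}
\]
Only a cheapest detour is needed for each triple $(i,u,v)$, so this system has polynomial size. Its matrix is an interval matrix and thus totally unimodular. Therefore minimizing $z(P)$ has integer primal and dual optima, computable in polynomial time. The dual optimum is a set of pairs $(i,Y)$ whose subpaths are arc-disjoint. The detours are then arc-disjoint too, since they run through non-overlapping parts of the topological order. Taking for $P_i$ the path that uses the detours paired with $i$ gives equality.
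\end{proof}

\subsection{General digraphs}

\begin{thm}\label{thm:path}
Let $k\ge2$. In both models, the integrality gap of the inverse shortest path problem is $k$, and computing $\tau$ is NP-hard. Under the Unique Games Conjecture, approximating $\tau$ within $k-\varepsilon$ is NP-hard for every $\varepsilon>0$. All of this holds for $0/1$ weights.
\end{thm}
\begin{proof}
The upper bound is Lemma~\ref{lem:basic}(c). From a shift system and a positive integer $T$, we construct an instance that satisfies, in both models,
\begin{equation}\label{eq:pathbounds}
\tau^*\le(T+2)|R|,\qquad T\cdot\opt-6k|R|\le\tau\le T\cdot\opt+2|R|.
\end{equation}
The theorem then follows from Lemma~\ref{lem:shift}. For parts (a) and (c) take a large constant $T$. For part (b) take $T=(6k+2)|R|+1$, so that $\tau$ determines $\opt$.

Let $D$ be the complete digraph on $V=R\times\{0,1,\dots,Tq\}$, and let $P$ visit all vertices in lexicographic order, from $s$ to $t$. The arcs of $P$ from $(\rho,j)$ to $(\rho,j+1)$ are \emph{inner} arcs, and its other $|R|-1$ arcs are \emph{links}. Set
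\[
w_i(uv)=d(\type_i(u),\type_i(v)).
\]
An inner arc inherits the type of its tail. So for each $i$, there are $T|Q|$ inner arcs of type $(Q,a)$. For a labelling $\theta$, let $Y_i$ be the set of inner arcs whose $i$th type is chosen. Then $|Y_i|=T|R|$ and $|\bigcup_iY_i|=T\cost(\theta)$.

Replacing $d$ by $d_\theta$ in the definition of $w_i$ changes the weight of every unit $s$-$t$ flow by the same amount. By \eqref{eq:reduced} and $(*)$, the vector that is $2$ on the links, $1$ on $\bigcup_iY_i$ and $0$ elsewhere is a correction. Using instead the average of $d_\theta$ over the $q$ constant labellings shows that $2$ on the links and $1/q$ on all inner arcs is a correction as well. This proves the two upper bounds in \eqref{eq:pathbounds}.

A correction in the flow model is also one in the path model, so it suffices to prove the lower bound in the latter. Let $z$ be an optimal integer correction supported on $P$, and let $X$ consist of its support and all links. Fix $i$. Let $n(Q,a)$ be the number of inner arcs of $X$ of type $(Q,a)$, and let $n(Q)=\max_an(Q,a)$.

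\begin{claim}\label{claim:tour}
$\sum_{Q\in\cP_i}n(Q)\ge(T-6)|R|$.
\end{claim}
\begin{proof}
This is clear if $X=P$. Otherwise the components of $(V,X)$, which we call \emph{segments}, are subpaths of $P$ (possibly single vertices), and $s$ and $t$ lie in different ones. Form a directed multigraph $H$ on the types. Each segment gives an arc from the type of its first vertex to the type of its last vertex, carrying the $w_i$-weight of the segment. Add the following auxiliary arcs, weighted by $d$:
\begin{itemize}
\item $n(Q)+1-n(Q,a)\ge1$ arcs from each type $(Q,a)$ to its successor;
\item for each link $uv$, an arc from $\type_i(v)$ to $\type_i(u)$;
\item a directed cycle through the types $(Q,1)$, $Q\in\cP_i$.
\end{itemize}
The inner arcs of $X$ and the auxiliary arcs of the first kind together go $n(Q)+1$ times around the types of each class $Q$. Hence all in-degrees of $H$ equal the out-degrees. Also, $H$ is connected and has total weight at most $\sum_Qn(Q)+4|R|$.

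An Euler tour of $H$ orders the segments cyclically. Join each segment to the next one by an arc of $D$. By the triangle inequality, this arc weighs no more than the auxiliary arcs between the two segments in the tour. Open the resulting Hamiltonian cycle just before $s$, and move the segment of $t$ to the end. This introduces at most two new arcs. We obtain an $s$-$t$ path $P'\supseteq X$ with $w_i(P')\le\sum_Qn(Q)+6|R|$. Since $z(P\triangle P')=0$, inequality \eqref{eq:corr} gives $w_i(P')\ge w_i(P)\ge T|R|$.
\end{proof}

For each $i$ and $Q\in\cP_i$, let $\theta_i(Q)$ be a value of $a$ maximizing $n(Q,a)$. By Claim~\ref{claim:tour}, at most $6|R|$ arcs of each $Y_i$ lie outside the support of $z$. Thus $z(P)\ge T\cost(\theta)-6k|R|$, which completes the proof of \eqref{eq:pathbounds}.
\end{proof}

\begin{rem}\label{rem:models}
The linear program (2) of~\cite{bmv} describes the flow model, and \cite[Theorem 9]{bmv} should be read in that model, with the bounds $x_i\le1$ retained. The distinction matters. Let $P=\{sv,vt\}$, and add the arcs $st$, $tv$ and an arc $e$ parallel to $vt$. Let $(w_1,w_2)$ be $(1,0)$ on $sv$ and $e$, and $(0,1)$ on the other arcs. In the path model, $\chi_{\{vt\}}$ is a correction. In the flow model, the sets $\{st,tv,vt\}$ and $\{sv,e\}$ have disjoint symmetric differences with $P$ and force $\tau^*\ge2$.
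\end{rem}

\section{Inverse bipartite perfect matching problem}\label{sec:matching}

Perfect matchings encode shift systems without any error term.

\begin{thm}\label{thm:matching}
Let $k\ge2$. The integrality gap of the inverse bipartite perfect matching problem is $k$, and computing $\tau$ is NP-hard. Under the Unique Games Conjecture, approximating $\tau$ within $k-\varepsilon$ is NP-hard for every $\varepsilon>0$. All of this holds for complete bipartite graphs with $0/1$ weights.
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:basic}(c) and~\ref{lem:shift}, it suffices to turn a shift system into an instance with $\tau^*\le|R|$ and $\tau=\opt$. Take the complete bipartite graph between $U=R\times[q]$ and a copy $\{u':u\in U\}$. Let the input matching be $M=\{uu':u\in U\}$, and set
\[
w_i(uv')=d(\type_i(u),\type_i(v)+1).
\]
Replacing $d$ by $d_\theta$ changes the weight of every perfect matching by the same amount. By \eqref{eq:reduced} and $(*)$, we get a correction by putting $1$ on each edge $uu'$ for which some $\type_i(u)$ is chosen. Its total value is $\cost(\theta)$, so $\tau\le\opt$. Averaging over the constant labellings shows that $\chi_M/q$ is a correction, so $\tau^*\le|R|$.

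Now let $z$ be a correction supported on $M$. Fix $i$ and $Q\in\cP_i$, and pick an element $u_a$ of type $(Q,a)$ for each $a\in[q]$. The edges $u_au_a'$ have total $w_i$-weight $1$. They can be exchanged for the edges $u_{a+1}u_a'$, with indices modulo $q$, and these have weight $0$. Hence
\begin{equation}\label{eq:layers}
\sum_{a\in[q]}\min\{z(uu'):\type_i(u)=(Q,a)\}\ge1.
\end{equation}
If $z$ is integer, then one of the minima is at least $1$, and we let $\theta_i(Q)$ be the corresponding $a$. This gives $z(M)\ge\cost(\theta)$, so $\tau\ge\opt$ by Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{rem}
The examples in~\cite{bmv} have half-integral solutions, but no fixed denominator suffices, even for $k=2$. Apply the construction to the system from the proof of Lemma~\ref{lem:shift}(a). Every type has $|R|$ elements and $\tau^*\le|R|$. So \eqref{eq:layers} forces an optimal correction supported on $M$ to be constant on every type. Each type for $i=1$ meets each type for $i=2$, hence this correction is $\chi_M/q$. Moving values onto $M$ creates no new denominators. Therefore the common denominator of any rational optimal deviation vector is divisible by $q$.
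\end{rem}

\section{Inverse arborescence problem}\label{sec:arb}

For arborescences, the gap is asymptotically half of the trivial bound.

\subsection{Lower bound}

\begin{thm}\label{thm:arblower}
For every $k\ge2$, there is an instance of the inverse arborescence problem with $0/1$ weights and $\tau/\tau^*\ge(k+1)/2$.
\end{thm}
\begin{proof}
Let $U$ be the disjoint union of the cubes $U_j=\{0,1\}^{[k]-j}$, $j\in[k]$. Let $\cB_i$ be the partition of $U$ whose blocks are the singletons of $U_i$ and, for $j\ne i$, the pairs in $U_j$ that differ only in coordinate $i$. Then $|U|=k2^{k-1}$, and each $\cB_i$ has $\ell=(k+1)2^{k-2}$ blocks.

Any $h$ blocks taken from $h$ different partitions cover at least $h$ points. Indeed, inside one cube these blocks are at most one singleton and some edges of distinct directions. The edges form a forest, and a nonempty forest has more vertices than edges.

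Let $D$ be the complete digraph on $\{r,t_1,\dots,t_k\}\cup U$ without the arcs entering $r$. Let $F$ consist of the path $rt_1\dots t_k$ and the arcs $t_ku$ for $u\in U$. To define $w_i$, list $\cB_i$ as $B_1,\dots,B_\ell$, and put $B_0=\{r\}$ and $B_{\ell+1}=\{t_i\}$. Give weight $0$ to the arcs of $F-f_{t_i}$ and to all arcs from $B_j$ to $B_{j+1}$, $0\le j\le\ell$. All other arcs get weight $1$.

As $w_i(F)=1$, only arborescences of weight $0$ matter in \eqref{eq:corr}. Such an arborescence contains the path $t_i\dots t_k$, so its path from $r$ to $t_i$ uses no arc leaving $t_k$. That path is therefore $ru_1\dots u_\ell t_i$ with $u_j\in B_j$. Conversely, substituting any such path for $f_{u_1},\dots,f_{u_\ell},f_{t_i}$ in $F$ gives an arborescence of weight $0$. Hence $z\in\R_+^F$ is a correction if and only if
\[
z(f_{t_i})+\sum_{B\in\cB_i}\min_{u\in B}z(f_u)\ge1\qquad\text{for all }i\in[k].
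\]
Setting $z(f_u)=1/\ell$ for $u\in U$ gives $\tau^*\le|U|/\ell=2k/(k+1)$. For each $i$, an integer solution is positive on $f_{t_i}$ or on all arcs $f_u$ of some block of $\cB_i$. By the covering property above, $\tau\ge k$.
\end{proof}

\subsection{Upper bound}

\begin{thm}\label{thm:arbupper}
For the inverse arborescence problem with $k\ge2$ integer weight functions,
\[
\tau\le\big(k/2+O(k^{2/3}\log k)\big)\,\tau^*.
\]
A randomized polynomial-time algorithm finds a feasible integer deviation vector whose expected norm satisfies the same bound.
\end{thm}

The algorithm first buys a random integer vector $b$, and then solves the single-weight problems for $w_1-b,\dots,w_k-b$ separately. The following lemma bounds $\tau(w-b)$ by a sum over paths in a tree that does not depend on $b$. Vectors on $F$ are extended by zeros.

\begin{lem}\label{lem:tournament}
Let $w\in\Z^A$, and let $z\in\R_+^F$ be a correction for $w$. There are a function $\pi:F\to\R$ and a rooted tree $\cK$ on node set $F$, with at most two children per node, such that for every $b\in\Z_+^F$ some permutation $\sigma$ of $F$ has the following properties.
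\begin{enumerate}
\item[(i)] $\displaystyle\tau(w-b)\le\sum_{f\in F}\big\lfloor\pi(f)+(z(f)-b(f))^+-\pi(\sigma(f))\big\rfloor$.
\item[(ii)] The paths of $\cK$ from $f$ to $\sigma(f)$, $f\in F$, together traverse each edge at most once in each direction.
\end{enumerate}
\end{lem}
\begin{proof}
Split $w-z=c_1+c_2$ by Theorem~\ref{thm:split}, where $c_1$ belongs to the graphic matroid, and let $\pi$ be the restriction of $c_1$ to $F$. For an arc $a$, let $h(a)$ be the maximum of $\pi$ on the undirected path of $F$ between the ends of $a$. If $a\notin F$ has head $v$, then optimality of $F$ in the two matroids gives $h(a)\le c_1(a)$ and $c_2(f_v)\le c_2(a)$. Therefore
\begin{equation}\label{eq:pot}
w(f_v)-w(a)\le\pi(f_v)+z(f_v)-h(a).
\end{equation}

Starting from the empty graph on $V$, insert the arcs of $F$ in nondecreasing order of $\pi$. Each arc merges two components. Record the merges in the usual binary tree of Kruskal's algorithm, with leaf set $V$ and inner node set $F$. Let $\cK$ be its restriction to $F$.

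We view the binary tree as the bracket of a knockout tournament whose players are the vertices. Each component has a champion, and at the node $g$ the champions of the two components merged by $g$ play each other. We hold two tournaments on this bracket, both won by $r$.

In the first tournament, the vertex closer to $r$ in $F$ wins. The champion of a component is then its top vertex, so each $v\ne r$ is eliminated at the node $f_v$.

For the second, take the set $L$ of Theorem~\ref{thm:fh} for $w-b$, and let $l_v$ be its arc with head $v$. Give $v\ne r$ the strength $h(l_v)$, and give $r$ infinite strength. The stronger player wins, with ties broken arbitrarily. Let $\sigma(f_v)$ be the node at which $v$ is eliminated. Every node eliminates exactly one player, so $\sigma$ is a permutation.

Suppose that $v$ is eliminated at $g$ as the champion of a component $Z$. Then $r\notin Z$, and $d_F^-(Z)=1$ because $Z$ spans a subtree of $F$. So some arc $l_u$ with $u\in Z$ enters $Z$. The path of $F$ between its ends contains an arc with exactly one end in $Z$, and no such arc is inserted before $g$. As $v$ is a strongest player of $Z$,
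\[
h(l_v)\ge h(l_u)\ge\pi(g)=\pi(\sigma(f_v)).
\]
It follows that
\[
(w-b)(f_v)-(w-b)(l_v)\le\pi(f_v)+(z(f_v)-b(f_v))^+-\pi(\sigma(f_v)).
\]
For $l_v\ne f_v$ this uses \eqref{eq:pot}, and for $l_v=f_v$ it uses $h(l_v)=\pi(f_v)$. The left side is an integer, so the right side may be rounded down. Summing over $v$ proves (i).

Both $f_v$ and $\sigma(f_v)$ are ancestors of the leaf $v$. If $\sigma(f_v)$ is the higher one, then the path from $f_v$ to $\sigma(f_v)$ goes up along edges that $v$ climbs in the second tournament. Otherwise it goes down along edges that $v$ climbs in the first. In each tournament, every edge is climbed by exactly one player. This proves (ii).
\end{proof}

The idea behind the next lemma is to view the values of $z$ as intervals modulo $1$. Property (ii) will allow us to count a place covered by several nearby intervals essentially once, which saves a factor of two. Stretches covered only once are broken up by the sample.

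\begin{lem}\label{lem:sample}
Let $w\in\Z^A$, and let $z\in\R_+^F$ be a correction for $w$. Let $0<\eta\le1/4$ and $\lambda=\eta^{-2}\ln(1/\eta)$. Select each $f\in F$ independently with probability $\min\{1,\lambda z(f)\}$. Put $b(f)=\lceil z(f)\rceil$ if $f$ is selected, and $b(f)=0$ otherwise. Then
\[
\E[\tau(w-b)]\le(1/2+21\eta)\,z(F).
\]
\end{lem}
\begin{proof}
Take $\pi$ and $\cK$ from Lemma~\ref{lem:tournament}. Define the \emph{mass} of $f$ as $\mu(f)=z(f)$ if $z(f)\le\eta$, and $\mu(f)=0$ otherwise. In the latter case $f$ is always selected, since $\lambda\eta\ge1$.

Partition $\cK$ into connected \emph{clusters} by repeatedly cutting off a minimal rooted subtree of mass at least $\eta$. Whatever remains at the end is one more cluster. Each node has at most two children, so each cluster $C$ has mass $\mu(C)\le3\eta<1$. Contracting the clusters gives a tree $\cT$ with at most $z(F)/\eta$ edges. Thus
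\begin{equation}\label{eq:degrees}
\sum_C\deg_{\cT}(C)\le2z(F)/\eta.
\end{equation}
Let $J_f=[\pi(f),\pi(f)+\mu(f)]$. A point of the circle $\R/\Z$ is \emph{private} for $C$ if it lies, modulo $1$, in exactly one $J_f$ with $f\in C$. The points lying in two or more of these intervals have measure at most $\mu(C)/2$. None of these objects depends on the sample.

Now let $I_f=[\pi(f),\pi(f)+(z(f)-b(f))^+]$. This is the single point $\pi(f)$ if $f$ is selected, and it is $J_f$ otherwise. A \emph{run} of $C$ is a connected component of $\bigcup_{f\in C}(I_f+\Z)$, considered up to integer translation. Since $\mu(C)<1$, the runs of $C$ are bounded intervals, and they form disjoint arcs of the circle. Runs of different clusters are regarded as different. Let $\xi_C$ be the largest measure of private points in a single run of $C$.

\begin{claim}\label{claim:det}
For every outcome of the sampling,
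\[
(1-3\eta/2)\,\tau(w-b)\le z(F)/2+\sum_C\deg_{\cT}(C)\,\xi_C.
\]
\end{claim}
\begin{proof}
Define the \emph{value} of a cyclic sequence of intervals $[\alpha_1,\beta_1],\dots,[\alpha_t,\beta_t]$ as $\sum_j\lfloor\beta_j-\alpha_{j+1}\rfloor$. The value is at most the total length of the intervals. It does not change when an interval is translated by an integer, and it does not decrease when an interval is enlarged.

Let $\sigma$ be given by Lemma~\ref{lem:tournament}. Each cycle of $\sigma$ yields a cyclic sequence $I_f,I_{\sigma(f)},\dots$, and by (i) the values add up to at least $\tau(w-b)$. We simplify the sequences in three steps, none of which decreases the total value.

First, discard each sequence that stays within one cluster. Its total length is less than $1$, so its value is at most $0$.

Second, cut every remaining sequence into maximal blocks of consecutive intervals from the same cluster, and replace each block by one run, as follows. Let the block be $[\alpha_1,\beta_1],\dots,[\alpha_h,\beta_h]$. Translate its intervals one after the other so that $\lfloor\beta_j-\alpha_{j+1}\rfloor=0$ for all $j<h$. Then $\alpha_{j+1}\le\beta_j$ for $j<h$, so the block covers $I=[\alpha_1,\max\{\alpha_1,\beta_h\}]$. Indeed, a point $x\in I$ lies in the first interval with $\beta_j\ge x$. Replacing the block by $I$ does not decrease the value, and neither does enlarging $I$ to the run containing it.

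Third, whenever a sequence contains the same run twice, say at positions $j<j'$, split it into the cyclic sequence at positions $j,\dots,j'-1$ and the cyclic sequence at the other positions. This preserves the total value and the multiset of ordered pairs of consecutive runs. When no repetition is left, discard the sequences of value at most $0$.

Suppose that $N$ sequences remain, with total value $\Gamma$. Then $\Gamma\ge\tau(w-b)$ and $\Gamma\ge N$. Joining the clusters of consecutive runs by paths of $\cT$ turns each sequence into a closed walk in $\cT$. By (ii), these walks together traverse each edge at most once in each direction. This has two consequences.

Consecutive runs belong to different clusters, so each occurrence of a run of $C$ is followed by a step out of $C$. Hence the runs of $C$ occur at most $\deg_{\cT}(C)$ times in total.

A closed walk in a tree traverses each of its edges in both directions, so the $N$ walks trace edge-disjoint subtrees of $\cT$. Let $n_C$ be the number of these subtrees containing $C$. Each subtree has one more node than edges, and their union is a forest. Hence $\sum_Cn_C\le|\{C:n_C\ge1\}|+N$, that is, $\sum_C(n_C-1)^+\le N$. It follows that
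\[
\sum_Cn_C\,\mu(C)\le z(F)+3\eta N\le z(F)+3\eta\Gamma.
\]

Finally, $\Gamma$ is at most the total length of all occurrences of runs. Within one sequence the runs of $C$ are distinct, so their non-private points contribute at most $\mu(C)/2$ together. The private points contribute at most $\xi_C$ per occurrence. Therefore
\[
\Gamma\le\frac12\sum_Cn_C\,\mu(C)+\sum_C\deg_{\cT}(C)\,\xi_C\le\frac{z(F)}2+\frac{3\eta}2\,\Gamma+\sum_C\deg_{\cT}(C)\,\xi_C,
\]
and the claim follows.
\end{proof}

\begin{claim}\label{claim:prob}
$\E[\xi_C]\le6\eta^2$ for every cluster $C$.
\end{claim}
\begin{proof}
Going around the circle, divide the private points of $C$ into consecutive \emph{portions} of measure $\eta^2$ and a remainder of smaller measure. There are at most $3/\eta$ portions. Call a portion \emph{missed} if none of the arcs $f\in C$ for which $J_f$ meets it in positive measure is selected. These arcs have total mass at least $\eta^2$, so a portion is missed with probability at most $e^{-\lambda\eta^2}=\eta$. The expected number of missed portions is therefore at most $3$.

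A portion contained in a run must be missed, because each of its points lies in only one $J_f$. Apart from the portions it contains, a run meets at most two portions and the remainder. So $\xi_C/\eta^2$ is at most $3$ plus the number of missed portions.
\end{proof}

The two claims and \eqref{eq:degrees} give
\[
\E[\tau(w-b)]\le\frac{1/2+12\eta}{1-3\eta/2}\,z(F)\le(1/2+21\eta)\,z(F),
\]
where the last inequality uses $\eta\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbupper}]
By Theorem~\ref{thm:general} and Lemma~\ref{lem:basic}(b), we can compute a correction $z$ supported on $F$ with $z(F)=\tau^*$. Draw $b$ as in Lemma~\ref{lem:sample} with $\eta=k^{-1/3}/4$. The distribution of $b$ depends only on $z$ and $\eta$, so the lemma applies to every $w_i$. Moreover $\E[b(f)]\le\lambda z(f)$. This is immediate for $z(f)\le1$, and otherwise it follows from $\lceil z(f)\rceil\le2z(f)$.

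For each $i$, compute an optimal integer correction $z_i$ for $w_i-b$ by Theorem~\ref{thm:fh}. Then $b+z_i$ satisfies \eqref{eq:corr} for $i$, so $b+\sum_iz_i$ is an integer correction for all $k$ weight functions. Its expected total value is at most
\[
\big(\lambda+k/2+21k\eta\big)\,\tau^*=\big(k/2+O(k^{2/3}\log k)\big)\,\tau^*.\qedhere
\]
\end{proof}

\begin{rem}
Theorems~\ref{thm:arblower} and~\ref{thm:arbupper} determine the gap for arborescences only asymptotically. For small $k$, our best upper bound is still $k$. We do not know whether the gap is exactly $(k+1)/2$, nor whether a polynomial-time algorithm can achieve a ratio substantially below $k/2$.
\end{rem}

\begin{thebibliography}{99}
\small
\bibitem{abss} S.~Ahmadian, U.~Bhaskar, L.~Sanit\`a, and C.~Swamy. Algorithms for inverse optimization problems. In \emph{Proc.\ ESA}, 2018.
\bibitem{ao} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Operations Research}, 49:771--783, 2001.
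\bibitem{bmv} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Inverse optimization problems with multiple weight functions. arXiv:2201.03078. Numbering refers to the version of January 2022.
\bibitem{bmv1} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411, 2023.
\bibitem{bmv2} K.~B\'erczi, L.~M. Mendoza-Cadena, and K.~Varga. Newton-type algorithms for inverse optimization II: weighted span objective. arXiv:2302.13414, 2023.
\bibitem{cm} C.~Chekuri and V.~Madan. Approximating multicut and the demand graph. arXiv:1607.07200, 2016.
\bibitem{frank} A.~Frank. A weighted matroid intersection algorithm. \emph{Journal of Algorithms}, 2:328--336, 1981.
\bibitem{fh} A.~Frank and G.~Hajdu. A simple algorithm and min-max formula for the inverse arborescence problem. \emph{Discrete Applied Mathematics}, 295:85--93, 2021.
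\bibitem{fhor} A.~Frank and H.~S. Horv\'ath. A simplified min-max formula for the inverse arborescence problem. arXiv:2608.02496, 2026.
\bibitem{fm} A.~Frank and K.~Murota. A discrete convex min-max formula for box-TDI polyhedra. arXiv:2007.03507, 2020.
\bibitem{ft} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7:49--65, 1987.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{hajdu} G.~Hajdu. \emph{Inverse combinatorial optimization problems} (in Hungarian). BSc thesis, E\"otv\"os Lor\'and University, 2020.
\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing}, 37:319--357, 2007.
\bibitem{kr} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences}, 74:335--349, 2008.
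\bibitem{lee} E.~Lee. Improved hardness for cut, interdiction, and firefighter problems. arXiv:1607.05133, 2016.
\bibitem{lm} E.~Ley and M.~Merkert. Integral inverse optimization problems. Preprint, Optimization Online, March 2026.
\bibitem{ugt} OpenAI. The Unique Games Theorem. Preprint, \url{https://github.com/openai/math}, September 2026.
\bibitem{ssz} M.~Saks, A.~Samorodnitsky, and L.~Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. \emph{Combinatorica}, 24:525--530, 2004.
\end{thebibliography}

\end{document}
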